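# The Largest Local Trend of a Finitely Dependent Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary time series can have a local monotone trend in the sense of Romano and Tirlea (2024). We ask how large this trend can be when the series is $m$-dependent. A moving average of order $m$, linear or not, has local trend of order one at most $m/(m+2)$. We show that this bound fails for general $m$-dependent sequences, for every $m\ge1$. We also show that there is a universal constant $\kappa$ such that, for all $m$ and $M$, the largest local trend of order $M$ lies between $1-\kappa(M+1)/(m+1)$ and $1-\kappa(M+1)/(m+2M)$. For moving averages the corresponding constant is $1$, whereas $1/2<\kappa<0.786$. The sequences that beat moving averages are explicit, and are built from determinantal processes.

## 1 Introduction

Romano and Tirlea (2024) distinguish two meanings of monotone trend. Global trend is measured by the Mann–Kendall statistic, which compares all pairs of observations. Local trend of order $M$ is measured by their local Mann–Kendall statistic, which compares only observations at most $M$ steps apart. For a stationary sequence $X$, the local statistic estimates

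$$
\nu_M(X)=\frac1M\sum_{k=1}^M\big(\mathbb P(X_0<X_k)-\mathbb P(X_0>X_k)\big).
$$

Their Example 2.2 shows that $\nu_M(X)$ can be arbitrarily close to $1$. That example is a Markov chain which climbs for a long time between resets, and so remembers its past for a long time. It is natural to ask how much local trend a given amount of memory can sustain. We therefore study

$$
\nu^*_{M,m}=\sup\{\nu_M(X): X\text{ is stationary and }m\text{-dependent}\}.
$$

For an $m$-dependent series, this is the level above which local trend is incompatible with stationarity.

When $M=1$ there are two plausible answers. A sequence without ties must fall within $m+1$ steps with probability at least $1/2$, which gives $\nu^*_{1,m}\le m/(m+1)$. On the other hand, the $m$-dependent models in common use apply a fixed function to a moving window of i.i.d. variables, and for these the supremum is $m/(m+2)$.

We show that neither is the general answer. There is a constant $\kappa$ such that, for all $m\ge0$ and $M\ge1$,

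$$
\frac{\kappa(M+1)}{m+2M}\ \le\ 1-\nu^*_{M,m}\ \le\ \frac{\kappa(M+1)}{m+1},
\qquad\text{and}\qquad \frac12<\kappa<0.786. \tag{1.1}
$$

In particular, $1-\nu^*_{M,m}\sim\kappa(M+1)/m$ whenever $M/m\to0$. The two candidates above would give $\kappa=1/2$ and $\kappa=1$. We also prove that $\nu^*_{1,m}>m/(m+2)$ for every $m\ge1$. We do not determine the exact value of $\kappa$.

The local statistic of order one goes back to Moore and Wallis (1943), and Alhakim (2026) studies lag-weighted versions under an i.i.d. null. For functions of a moving window, extremal problems of our type were treated by Trotter and Winkler (1998) and Majer and Novaga (2012), and we regard the value $m/(m+2)$ as known.

Aaronson et al. (1989) found one-dependent sequences that are not functions of two consecutive i.i.d. variables. Burton et al. (1993) and Holroyd and Liggett (2016) gave examples for which no finite window suffices. The closest work to ours is Gandolfi et al. (1989). For two-valued one-dependent sequences with a given marginal, they found the largest lag-one correlation, which a moving window attains, and obtained partial results on the smallest. As a by-product we show that a moving window does not attain the smallest (Remark 4.1). We know of no earlier study of $\nu^*_{M,m}$.

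Section 2 restates the problem and treats moving windows. Section 3 proves that $\kappa$ exists. Section 4 contains the main construction and the upper bound on $\kappa$, and Section 5 proves the lower bound. All sequences are indexed by $\mathbb Z$, and stationary means strictly stationary.

**Definition 1.1.** A stationary sequence $X$ is *$m$-dependent* if $(X_t)_{t\le0}$ and $(X_t)_{t\ge m+1}$ are independent. We write $\mathcal D_m$ for the class of real-valued sequences of this kind. A sequence is a *filter of order $m$*, also called an $(m+1)$-block factor, if $X_t=h(\xi_t,\dots,\xi_{t+m})$ for a measurable function $h$ and i.i.d. random elements $\xi_t$.

## 2 Local trend and the probability of a fall

For a stationary sequence $X$, let

$$
d_k(X)=\mathbb P(X_k<X_0)+\tfrac12\mathbb P(X_k=X_0),
\qquad\text{so that}\qquad
1-\nu_M(X)=\frac2M\sum_{k=1}^M d_k(X). \tag{2.1}
$$

Our basic quantity is the smallest probability of a fall,

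$$
p_m=\inf\{d_1(X):X\in\mathcal D_m\}.
$$

**Lemma 2.1.** *The infimum $p_m$ is unchanged if it is restricted to sequences with uniform marginals and no ties. Moreover, $d_k(X)\le k\,d_1(X)$ for every $X\in\mathcal D_m$.*

*Proof.* Let $W_t$ be i.i.d. standard Gaussian variables, independent of $X$. For $\eta>0$, put $X^\eta_t=H_\eta(X_t+\eta W_t)$, where $H_\eta$ is the distribution function of $X_0+\eta W_0$. Then $X^\eta\in\mathcal D_m$ has uniform marginals and no ties, and $d_k(X^\eta)\to d_k(X)$ as $\eta\to0$. If $X^\eta_k<X^\eta_0$, then one of the $k$ intervening steps is a fall. Apply a union bound and let $\eta\to0$. ∎

**Example 2.1.** (Filters) We verify that the infimum of $d_1$ over filters of order $m$ is $1/(m+2)$.

Place $\xi_0,\dots,\xi_{m+1}$ on a cycle, and let $\tilde X_t=h(\xi_t,\dots,\xi_{t+m})$, with indices taken modulo $m+2$. Each pair $(\tilde X_t,\tilde X_{t+1})$ has the law of $(X_0,X_1)$. A cyclic sequence is either constant or contains a fall, so

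$$
\sum_{t=0}^{m+1}\operatorname{sgn}(\tilde X_{t+1}-\tilde X_t)\le m .
$$

Taking expectations gives $\nu_1(X)\le m/(m+2)$, that is, $d_1(X)\ge1/(m+2)$.

Conversely, let all $U_t$ and $W_t$ be independent and uniform. Let $A_t\in\{0,\dots,m\}$ be such that $U_{t+A_t}$ is the largest of $U_t,\dots,U_{t+m}$, and put $X_t=W_{t+A_t}-\eta A_t$. If the largest of $U_0,\dots,U_{m+1}$ is at neither end, then $X_1=X_0+\eta$. Otherwise, which happens with probability $2/(m+2)$, the variables $X_0$ and $X_1$ use different $W$'s. Hence $d_1(X)\to1/(m+2)$ as $\eta\downarrow0$.

The subsequence $(X_{kt})$ of a filter of order $m$ is a filter of order $\lfloor m/k\rfloor$, so $d_k(X)\ge k/(m+2k)$. Together with (2.1) and Lemma 2.1, this gives

$$
\frac{M+1}{m+2M}\ \le\ 1-\sup_{X\text{ a filter of order }m}\nu_M(X)\ \le\ \frac{M+1}{m+2}. \tag{2.2}
$$

**Remark 2.1.** The bound $\nu_1\le m/(m+2)$ also holds for any function of a stationary $m$-dependent Markov chain on a countable state space. Let $P$ be its transition matrix, restricted to the support of the stationary law. Every row of $P^{m+1}$ is the stationary law. Hence $P(x_0,x_1)\cdots P(x_{m+1},x_0)$ is a cyclically invariant law whose adjacent pairs are distributed as in the chain, and the argument above applies.

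## 3 A universal constant

We compare different ranges of dependence in two ways. Subsampling shortens the range, and running a sequence on a slow clock lengthens it. The clock must itself be stationary and finitely dependent, and the next lemma gives conditions that suffice.

**Lemma 3.1.** *Let $Z$ be a stationary $m$-dependent sequence with values in a measurable space, and let $b_t=B(Z_t,Z_{t+1})\in\{0,1\}$ for a measurable function $B$. Suppose that $b_0+\dots+b_m\ge k+1$ almost surely. Define $N_0=0$ and $N_{t+1}-N_t=b_t$ for $t\in\mathbb Z$. If $Y\in\mathcal D_k$ is independent of $Z$, then $(Z_t,Y_{N_t})_{t\in\mathbb Z}$ is stationary and $m$-dependent.*

*Proof.* Let $I$ be an interval of integers. Since $Y$ is stationary, the conditional law of $(Y_{N_t})_{t\in I}$ given $Z$ depends only on the increments of $N$ within $I$. It is therefore determined by $(Z_t)_{t\in I}$, through a rule that is unchanged when $I$ is translated. This proves stationarity.

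Let $\Phi$ and $\Psi$ be bounded functions of the new sequence on $t\le0$ and on $t\ge m+1$, respectively. Since $N_{m+1}-N_0\ge k+1$, they are conditionally independent given $Z$. Their conditional expectations are functions of $(Z_t)_{t\le0}$ and of $(Z_t)_{t\ge m+1}$, which are independent. Thus $\mathbb E[\Phi\Psi]=\mathbb E\Phi\,\mathbb E\Psi$. ∎

The clock that we use is adapted from the mod-minimizer, a sampling scheme for DNA sequences due to Groot Koerkamp and Pibiri (2024).

**Theorem 3.1.** *There is a constant $\kappa$ such that, for every $m\ge0$,*

$$
\frac{\kappa}{m+2}\le p_m\le\frac{\kappa}{m+1}. \tag{3.1}
$$

*With this constant, the bounds on $1-\nu^*_{M,m}$ in (1.1) hold for all $m\ge0$ and $M\ge1$.*

*Proof.* Suppose first that $m+1=w(k+1)$ for a positive integer $w$. If $X\in\mathcal D_m$, then $(X_{wt})\in\mathcal D_k$. By Lemma 2.1, $p_k\le d_w(X)\le w\,d_1(X)$, and so

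$$
(k+1)p_k\le(m+1)p_m. \tag{3.2}
$$

For a bound in the other direction, take $U_t$ and $A_t$ as in Example 2.1, and let $Z_t=(U_t,\dots,U_{t+m})$. Set $b_t=1$ if the largest of $U_t,\dots,U_{t+m+1}$ is $U_{t+j}$ for a multiple $j$ of $w$, and $b_t=0$ otherwise. The multiples in question are $0,w,\dots,(k+1)w$, so

$$
\mathbb P(b_t=1)=\frac{k+2}{m+2}.
$$

If $b_t=0$, the largest value is at neither end. Then $A_{t+1}=A_t-1$, and $w$ does not divide $A_t$. It follows that $b$ never has $w$ consecutive zeros, so $b_0+\dots+b_m\ge k+1$.

Let $Y\in\mathcal D_k$ have no ties and be independent of $U$. By Lemma 3.1, the sequence $X_t=Y_{N_t}-\eta A_t$ belongs to $\mathcal D_m$. For $\eta>0$ it rises whenever $b_t=0$, and hence

$$
d_1(X)\le\frac{k+2}{m+2}\,\mathbb P(Y_1\le Y_0+\eta m).
$$

Letting $\eta\downarrow0$ and taking the infimum over $Y$, we obtain

$$
(m+2)p_m\le(k+2)p_k. \tag{3.3}
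$$

Now let $j,k\ge0$ be arbitrary, and put $m+1=(j+1)(k+1)$. By (3.2) and (3.3),

$$
(j+1)p_j\le(m+1)p_m\le(m+2)p_m\le(k+2)p_k .
$$

Thus $\kappa=\sup_j(j+1)p_j$ satisfies (3.1).

Finally, let $X\in\mathcal D_m$ and $1\le k\le M$. Since $(X_{kt})\in\mathcal D_{\lfloor m/k\rfloor}$,

$$
\frac{\kappa k}{m+2M}\le\frac{\kappa}{\lfloor m/k\rfloor+2}\le d_k(X)\le k\,d_1(X).
$$

Insert these bounds in (2.1), take the infimum over $X$, and use $p_m\le\kappa/(m+1)$. ∎

Since $p_0=1/2$, Theorem 3.1 gives $1/2\le\kappa\le1$. We now show that both inequalities are strict.

## 4 Sequences with more trend than any filter

The construction has two steps. We first produce a sequence of signs in which minus signs are rare, but the product of any $m+1$ consecutive signs is independent of all the other signs. We then use independent copies of it as the binary digits of the increments of a sequence on the circle.

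### 4.1 A determinantal sequence of signs

Let $r=m+1$, and let $(f_1,\dots,f_r)$ be a probability vector with $f_1>0$. Define its generating function $F$ and its renewal sequence $(u_j)$ by

$$
F(z)=\sum_{j=1}^rf_jz^j,\qquad \frac1{1-F(z)}=\sum_{j\ge0}u_jz^j\quad(|z|<1).
$$

**Lemma 4.1.** *There is a stationary sequence $(\epsilon_t)$ with values in $\{-1,1\}$ such that*

(a) *$(\epsilon_t)_{t<0}$ and $(\epsilon_t)_{t>m}$ are independent;*

(b) *$\mathbb E[\epsilon_0\epsilon_1\cdots\epsilon_m\mid\epsilon_t,\ t\notin\{0,\dots,m\}]=0$;*

(c) *$\mathbb P(\epsilon_0=-1)=\frac12\sum_{j=1}^rf_ju_j$.*

Several ingredients of the proof are known. Real contractions define nonsymmetric determinantal processes (Poinas, 2024). Kernels that are banded on one side give finite dependence (Borodin et al., 2010). Toeplitz determinants with rational symbols of modulus one are familiar from free-fermion chains (Jones and Verresen, 2023). Here the symbol is chosen so that (a) and (b) hold on the same window.

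*Proof.* *Step 1: the kernel.* Since $F(1)=1$, we may write

$$
1-F(z)=(1-z)Q(z),\qquad Q(z)=\sum_{j=0}^{m}q_jz^j,\quad q_0=1 .
$$

Because $f_1>0$, the only solution of $F(z)=1$ in the closed unit disc is $z=1$. Also $Q(1)=F'(1)>0$. Hence $Q$ has no zero in the closed disc. Define real numbers $g_k$ by the Laurent expansion

$$
g(z)=\frac{1-F(1/z)}{1-F(z)}=-\frac{Q(1/z)}{z\,Q(z)}=\sum_{k\in\mathbb Z}g_kz^k,\qquad 0<|z|\le1,
$$

where the singularity at $z=1$ has been removed. The first expression shows that

$$
g_k=0\ \text{ for }k<-r,\qquad g_0=1-\sum_{j=1}^rf_ju_j. \tag{4.1}
$$

The second shows that $Q(z)g(z)$ contains only negative powers of $z$, so

$$
\sum_{j=0}^mq_j\,g_{k-j}=0\qquad\text{for all }k\ge0. \tag{4.2}
$$

Since $Q$ has real coefficients, $|g|=1$ on the unit circle. By Parseval's identity, the matrix $G=(g_{s-t})_{s,t\in\mathbb Z}$ is an isometry of $\ell^2(\mathbb Z)$. Each finite principal submatrix $G_S$ therefore has operator norm at most $1$.

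*Step 2: the law.* For a finite set $S\subset\mathbb Z$ and $e\in\{-1,1\}^S$, put

$$
P_S(e)=2^{-|S|}\det\big(I+\operatorname{diag}(e)\,G_S\big)=2^{-|S|}\sum_{T\subseteq S}\det G_T\prod_{t\in T}e_t,
$$

with $\det G_\emptyset=1$. The matrix $\operatorname{diag}(e)G_S$ is real and has norm at most $1$. Its real eigenvalues are thus at least $-1$, and its other eigenvalues come in conjugate pairs. Hence $P_S(e)\ge0$.

The second expression shows that the $P_S$ have total mass one and are consistent. They are also translation invariant, so they define a stationary sequence with

$$
\mathbb E\prod_{t\in S}\epsilon_t=\det G_S\qquad\text{for all finite }S. \tag{4.3}
$$

In particular $\mathbb E\epsilon_0=g_0$, and (c) follows from (4.1).

*Step 3: property (a).* Let $S\subset(-\infty,-1]$ and $T\subset[m+1,\infty)$ be finite. For $s\in S$ and $t\in T$ we have $s-t<-r$, so $g_{s-t}=0$. Thus $G_{S\cup T}$ is block triangular, and $\det G_{S\cup T}=\det G_S\det G_T$. Products of signs span all functions of finitely many signs, so (a) follows from (4.3).

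*Step 4: property (b).* By the same spanning property, it suffices to show that $\det G_S=0$ whenever $S\supseteq\{0,\dots,m\}$.

Let $G'$ be the submatrix of $G$ with rows $s\ge0$ and columns $t\le m$. If $s\ge m$, then $s-t\ge0$ in every column of $G'$. By (4.2), row $s$ of $G'$ is then a linear combination of rows $s-1,\dots,s-m$. By induction, every row of $G'$ lies in the span of rows $0,\dots,m-1$. So $G'$ has rank at most $m$.

Delete from $G_S$ the rows with $s<0$ and the columns with $t>m$. This makes $|S|-m-1$ deletions, each of which lowers the rank by at most one, and it leaves a submatrix of $G'$. Therefore

$$
\operatorname{rank}G_S\le m+(|S|-m-1)<|S|,
$$

and $\det G_S=0$. ∎

### 4.2 From signs to local trend

**Theorem 4.1.** *Let $r=m+1$, and let $(f_1,\dots,f_r)$ be a probability vector with $f_1>0$ and renewal sequence $(u_j)$. There is a sequence $X\in\mathcal D_m$ with uniform marginals such that*

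$$
d_1(X)=\frac12\sum_{j=1}^{r}f_ju_j. \tag{4.4}
$$

*Proof.* Let $\epsilon^{(1)},\epsilon^{(2)},\dots$ be independent copies of the sequence in Lemma 4.1. Let $X_0$ be uniform on $[0,1)$ and independent of them. For all $t\in\mathbb Z$, define $X_t\in[0,1)$ by

$$
X_{t+1}=X_t+D_t\pmod 1,\qquad D_t=\sum_{\ell\ge1}2^{-\ell}\,I\{\epsilon^{(\ell)}_t=-1\}.
$$

Each $X_t$ is uniform and independent of the whole array of signs, so $X$ is stationary.

By (b), $\epsilon_0$ is not constant, and hence $0<D_0<1$ almost surely. Thus $X_1\ne X_0$, and $X_1<X_0$ exactly when $X_0+D_0\ge1$. It follows that

$$
d_1(X)=\mathbb ED_0=\mathbb P(\epsilon_0=-1),
$$

which is (4.4).

It remains to prove $m$-dependence. The past $(X_t)_{t\le0}$ is determined by $X_0$ and the signs at times $t<0$. The future $(X_t)_{t\ge m+1}$ is determined by $X_{m+1}$ and the signs at times $t>m$. Let $\Phi$ and $\Psi$ be bounded functions of these two sets of signs, respectively. It suffices to show that, for all integers $a$ and $b$,

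$$
\mathbb E\big[\Phi\,e^{2\pi iaX_0}\,\Psi\,e^{2\pi ibX_{m+1}}\big]
=\mathbb E\big[\Phi\,e^{2\pi iaX_0}\big]\;\mathbb E\big[\Psi\,e^{2\pi ibX_{m+1}}\big]. \tag{4.5}
$$

For $a=b=0$, this follows from (a). In all other cases the right side is zero. If $a+b\ne0$, the left side is zero too, by integration over $X_0$.

Suppose then that $b=-a\ne0$. Let $n_\ell$ be the number of minus signs among $\epsilon_0^{(\ell)},\dots,\epsilon_m^{(\ell)}$. The left side of (4.5) equals

$$
\mathbb E\Big[\Phi\Psi\prod_{\ell\ge1}\exp\big(2\pi i\,b\,2^{-\ell}n_\ell\big)\Big].
$$

Choose $\ell$ so that $b/2^{\ell-1}$ is an odd integer. The corresponding factor is

$$
(-1)^{n_\ell}=\epsilon_0^{(\ell)}\cdots\epsilon_m^{(\ell)} .
$$

Condition on all the other copies, and on the signs of copy $\ell$ outside $\{0,\dots,m\}$. This fixes $\Phi$, $\Psi$ and every other factor. By (b), the conditional expectation is zero, which proves (4.5). ∎

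**Example 4.1.** (One-dependent sequences) Let $m=1$ and $(f_1,f_2)=(1-x,x)$. Then $u_1=1-x$ and $u_2=x+(1-x)^2$, so

$$
\nu_1(X)=1-f_1u_1-f_2u_2=x-x^3 .
$$

At $x=1/\sqrt3$ this is $2/(3\sqrt3)\approx0.385$. The sequence rises with probability about $0.692$, while no filter of order one rises with probability above $2/3$.

**Remark 4.1.** With the signs of Example 4.1 at $x=1/\sqrt3$, let $\sigma_0$ be an independent fair sign, and put $\sigma_{t+1}=-\epsilon_t\sigma_t$. Since $\sigma_0\sigma_2=\epsilon_0\epsilon_1$, the proof of (4.5), with the two characters of $\{-1,1\}$ in place of those of the circle, shows that $\sigma$ is stationary and one-dependent. Its marginals are fair, and

$$
\mathbb P(\sigma_0=\sigma_1=1)=\frac14-\frac1{6\sqrt3}<\frac16 .
$$

For a two-valued filter of order one with fair marginals, this probability is at least $1/6$, because two of any three signs on a cycle agree. So, in the minimization problem of Gandolfi et al. (1989), filters are not extremal.

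### 4.3 Comparison with filters

**Corollary 4.1.** *For every $m\ge1$, with $r=m+1$,*

$$
\nu^*_{1,m}\ \ge\ 1-\frac{(1+1/r)^r-1}{r}\ >\ \frac m{m+2}.
$$

*Proof.* Take $f_j=1/r$. The renewal equation gives $u_j=r^{-1}(1+1/r)^{j-1}$ for $1\le j\le r$, and the first inequality follows from (4.4).

With $y=1/r$, the second inequality reads $(1+y)\big((1+y)^r-1\big)<2$. For $r=2$ the left side is $15/8$. For $r\ge3$, the binomial theorem gives

$$
(1+y)^r-1\le1+(e-2)(1-y)<\frac{7-3y}{4},
$$

and $(1+y)(7-3y)\le8$ for $y\le1/3$. ∎

Table 4.1 gives some values. For large $m$, unequal weights do better.

| $m$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Supremum over filters | 0.333 | 0.500 | 0.600 | 0.714 | 0.833 |
| Corollary 4.1 | 0.375 | 0.543 | 0.640 | 0.746 | 0.854 |
| Upper bound $m/(m+1)$ | 0.500 | 0.667 | 0.750 | 0.833 | 0.909 |

*Table 4.1: Local trend of order one in $m$-dependent sequences.*

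**Corollary 4.2.** *We have $\kappa<0.786$.*

*Proof.* Let $\varphi(x)=\frac32\sqrt x$, and take $f_j=\varphi(j/r)/c_r$, where $c_r=\sum_{j=1}^r\varphi(j/r)$. Then $c_r\ge r$ and $c_r/r\to1$. Expanding $1/(1-F)$ in powers of $F$ gives

$$
r\sum_{j=1}^rf_ju_j=\sum_{n\ge1}\ r\sum_{\substack{j_1,\dots,j_n\ge1\\ j_1+\dots+j_n\le r}}f_{j_1}\cdots f_{j_n}\,f_{j_1+\dots+j_n}.
$$

The inner sum has $\binom rn$ terms, so the $n$th summand is at most $(3/2)^{n+1}/n!$. As $r\to\infty$, it converges as a Riemann sum to the Dirichlet integral

$$
J_n=\int_0^1\varphi(x)\,\varphi^{*n}(x)\,dx=\frac{3\,\Gamma(5/2)^n}{(3n+1)\,\Gamma(3n/2)},
$$

where $\varphi^{*n}$ is the $n$-fold convolution on $[0,\infty)$. By (3.1), (4.4) and dominated convergence,

$$
\kappa=\lim_{r\to\infty}r\,p_{r-1}\le\frac12\sum_{n\ge1}J_n .
$$

The first four terms are

$$
J_1=\frac98,\quad J_2=\frac{27\pi}{224}<0.3787,\quad J_3=\frac{27\pi}{1400}<0.0606,\quad J_4=\frac{81\pi^2}{133120}<0.0061 .
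$$

For $n\ge4$, log-convexity of $\Gamma$ gives $J_{n+1}/J_n\le\Gamma(5/2)\Gamma(6)/\Gamma(15/2)<1/10$. Hence $\sum_nJ_n<1.572$. ∎

By (1.1) and (2.2), it follows that $\nu^*_{M,m}$ exceeds the supremum over filters whenever $m\ge8M$.

**Remark 4.2.** The difference can be detected by the local Mann–Kendall statistic. For $X\in\mathcal D_m$, the average of $\operatorname{sgn}(X_{t+1}-X_t)$ over $n$ steps has variance at most $(2m+3)/n$. Consider the test that rejects when this average exceeds

$$
\frac m{m+2}+\sqrt{\frac{2m+3}{\alpha n}} .
$$

By Chebyshev's inequality, it has level $\alpha$ in finite samples for the hypothesis that $X$ is a filter of order $m$. Its power tends to one against the $m$-dependent sequence of Corollary 4.1.

## 5 A lower bound for the constant

By (3.1), $\kappa\ge2p_1$, so it is enough to consider one-dependent sequences. We show that equality in the elementary bound $p_1\ge1/4$ would make the uniform distribution a convolution square, which is well known to be impossible.

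**Theorem 5.1.** *We have $p_1>1/4$. Consequently $\kappa>1/2$.*

*Proof.* Every $X\in\mathcal D_1$ satisfies $1/2=d_2(X)\le2d_1(X)$, so $p_1\ge1/4$. Suppose that equality holds.

By Lemma 2.1, there are sequences in $\mathcal D_1$ with uniform marginals and no ties along which $d_1\to1/4$. For each of them, let

$$
D_t=X_{t+1}-X_t+I\{X_{t+1}<X_t\}\in[0,1],
$$

so that $\mathbb ED_t=d_1(X)$. Regard $(X_t,D_t)$ as a point of the compact space $(\mathbb R/\mathbb Z)\times[0,1]$, and pass to a subsequential weak limit.

The limit is stationary, $X_t$ is uniform on the circle, $X_{t+1}=X_t+D_t$ modulo $1$, and $\mathbb ED_t=1/4$. Independence is preserved under weak limits, so

$$
\mathcal F_t=\sigma(X_s,D_{s-1}:s\le t)\quad\text{is independent of}\quad\sigma(X_s,D_s:s\ge t+2).
$$

Let $V_t\in[0,1)$ represent $X_{t+2}-X_t$. It is uniform and independent of $\mathcal F_t$. The difference $D_t+D_{t+1}-V_t$ is a nonnegative integer with mean zero, so it vanishes almost surely. Hence

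$$
D_0+V_1=V_0+D_2,\qquad V_0+V_2=D_0+V_1+D_3. \tag{5.1}
$$

Fix a real $\lambda\ne0$, and put

$$
\phi(\lambda)=\frac{e^\lambda-1}{\lambda},\qquad\psi(\lambda)=\mathbb Ee^{\lambda D_0},\qquad h(x)=\mathbb E[e^{\lambda D_0}\mid X_0=x].
$$

Exponentiate the first identity in (5.1) and condition on $X_0=x$. Since $V_1$ is independent of $(X_0,D_0)$, and $(X_2,D_2)$ is independent of $X_0$, we get

$$
\phi(\lambda)\,h(x)=\int_0^1e^{\lambda v}\,h(x+v)\,dv\qquad\text{for almost every }x.
$$

In terms of Fourier coefficients, $\phi(\lambda)\hat h(j)=\phi(\lambda+2\pi ij)\hat h(j)$. The two multipliers differ when $j\ne0$. Thus $h$ is almost everywhere equal to the constant $\psi(\lambda)$.

Now use the second identity in (5.1). The variables $V_0$ and $V_2$ are independent, as are $D_0$ and $V_1$. Moreover,

$$
\mathbb E[e^{\lambda D_3}\mid\mathcal F_1,X_3]=h(X_3)=\psi(\lambda).
$$

Therefore $\phi(\lambda)^2=\psi(\lambda)^2\phi(\lambda)$, and so $\psi^2=\phi$ on the real line.

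Both $\psi$ and $\phi$ are entire, so $\psi^2=\phi$ on $\mathbb C$. But $\phi$ has a simple zero at $2\pi i$, a contradiction. ∎

Theorem 3.1, Corollary 4.2 and Theorem 5.1 together prove (1.1).

## 6 Conclusions

When the order $M$ is small relative to the range of dependence $m$, the largest local trend of a stationary series is governed by a single constant $\kappa$. That constant cannot be found from the usual models. Filters and finitely dependent Markov chains can be closed up into a short cycle, and this forces them to fall at least once in $m+2$ steps on average. General $m$-dependent sequences need not close up, and for large $m$ they can fall over a fifth less often. A threshold for local trend derived from moving averages is therefore not valid under $m$-dependence alone.

The value of $\kappa$ remains open, and our proof that $\kappa>1/2$ gives no explicit margin. By Theorem 3.1, $(m+1)p_m\le\kappa\le(m+2)p_m$ for every $m$, so a bound at any one range of dependence carries over to all the others.
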